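\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\e}{\varepsilon}
\newcommand{\ovl}[1]{\overline{#1}}
\newcommand{\fpd}[2]{\frac{\partial #1}{\partial #2}}
\newcommand{\cl}{\operatorname{cl}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{A short proof of the geometric Maximum Principle for piecewise smooth controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Langerock's version of the Maximum Principle: for a smooth control system on a fibre bundle, with fixed time and fixed endpoints, every control that is optimal among piecewise smooth controls is an extremal. The proof inserts arcs of zero duration into the optimal trajectory and minimizes one explicit function of the durations. Besides calculus and the standard properties of flows, it uses only compactness in Euclidean space. As a supplement, we recover the description of multipliers and of abnormal extremals by the vertical variational cone.
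\end{abstract}

\noindent\textbf{AMS classification:} 49K15, 93B27.

\section{Introduction and conventions}

In \cite{Lan}, B.~Langerock formulated the Maximum Principle of Pontryagin et al.\ \cite{Pont} for systems whose controls range over a fibre bundle, with the adjoint equations expressed by a closed two-form. His proof builds a cone of variations, shows by the inverse function theorem that the cone approximates the reachable set inside a leaf of a generalized distribution, and separates it from the direction of decreasing cost. The separating covector is then transported by means of a theory of lifts over a bundle map. Our purpose is to prove the same theorem, under the same hypotheses, without this apparatus.

Many other proofs also rest on an inverse function or fixed point theorem (see, for instance, \cite{AS,AM,BM}). The simplest proofs known to us use a finite-dimensional multiplier rule instead. They are due to Michel \cite{Mic} (see also \cite{BY}), Korytowski \cite{Kor}, and Dmitruk and Osmolovskii \cite{DO}. The version in \cite{DO} has four steps. One shows that the endpoint is a $C^1$ function of the widths of a packet of needle variations, extends this function to negative widths, invokes the Lagrange multiplier rule with equality and inequality constraints, and passes to all needles by the finite intersection property. The result concerns $\R^n$ and a fixed control set, so it must still be transferred to a bundle. For manifolds with a fixed control set, Chang \cite{Cha} makes such a transfer by an embedding.

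In the proof below, the first two steps reduce to the smoothness of flows, and no transfer is needed. The multiplier rule is dropped: the finite intersection argument only requires \emph{approximate} multipliers, and a single minimization gives these by an explicit formula. No cone, separation theorem, inverse function theorem or fixed point theorem takes its place. All of the analysis is in the proof of Theorem~\ref{boundary}, which is three paragraphs long.

The individual devices are known, and what we contribute is the way they are combined. The framework and the description of trajectories by composite flows come from \cite{Lan}. Inserting arcs and varying their durations is a form of the $v$-change of time of Dubovitskii and Milyutin \cite{DM} (see \cite{DO2}), to whom \cite{DO} also attributes the finite intersection argument. Minimizing a penalized distance to an unreachable point is Clarke's idea \cite{Cla}. He applies Ekeland's principle \cite{Eke} in a complete space of measurable controls, which would require optimality in a larger class than is assumed here. We minimize over a compact set of durations instead, in the spirit of McShane's penalty proof of the multiplier rule \cite{McS}. Other short or elementary approaches can be found in \cite{AV,Iof}.

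As in \cite{Lan}, the data are smooth, the controls are piecewise smooth, and the time and the endpoints are fixed. Several of the papers just cited allow rougher data or more general endpoint constraints, and our comparison does not extend to those cases.

Manifolds are finite-dimensional, of class $C^\infty$ and without boundary. Vector fields and sections are smooth, but may be defined on an open subset only. A curve on a compact interval is \emph{smooth} if it extends smoothly to an open interval. A map $c$ on $[a,b]$ is a \emph{piecewise curve} if there are a subdivision $a=a_0<\dots<a_\ell=b$ and smooth curves $c^j$ on $[a_{j-1},a_j]$, its \emph{pieces}, with $c=c^j$ on $]a_{j-1},a_j]$ and $c(a)=c^1(a)$. We write $\R^k_+$ for the closed positive orthant, and we sum over repeated coordinate indices.

\section{The geometric setting}

\begin{defn}
A {\rm geometric optimal control structure} consists of fibre bundles $\tau:M\to\R$ and $\nu:U\to M$, a smooth bundle map $\rho:U\to J^1\tau$ over the identity of $M$, and a smooth function $L$ on $U$.
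\end{defn}

We regard $t=\tau$ as a function on $M$, and we identify the first jet of a section of $\tau$ with its velocity. Then $\rho$ becomes a smooth map $f:U\to TM$ (denoted $\mathbf{T}\circ\rho$ in \cite{Lan}) such that
\[
f(w)\in T_{\nu(w)}M,\qquad \langle dt,f(w)\rangle=1 .
\]

\begin{defn}
A {\rm control} from $m$ to $n$ is a piecewise curve $u:[a,b]\to U$ whose base curve $c=\nu\circ u$ is continuous, runs from $m$ to $n$, and satisfies $\tau(c(t))=t$ and, on each piece, $\dot c=f(u)$. Its {\rm cost} is $\J(u)=\int_a^bL(u(t))\,dt$. It is {\rm optimal} if no control from $m$ to $n$ has a smaller cost.
\end{defn}

Let $Z_1,\dots,Z_k$ be vector fields on a manifold, with flows $\psi^1,\dots,\psi^k$. Their \emph{concatenation} from a point $x$, with \emph{durations} $s\in\R^k_+$, is the curve that follows $Z_1$ for a time $s_1$, then $Z_2$ for a time $s_2$, and so on. It ends at
\begin{equation}\label{endpoint}
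E(s)=\psi^k_{s_k}\circ\dots\circ\psi^1_{s_1}(x).
\end{equation}
This formula defines a smooth map on an open subset of $\R^k$. In particular, points at which some durations vanish need no special treatment.

Each local section $\sigma$ of $\nu$ gives a vector field $X_\sigma=f\circ\sigma$ on $M$.

\begin{prop}\label{sections}
After a suitable subdivision, the pieces of any control have the form $\sigma_j\circ c$ for local sections $\sigma_j$ of $\nu$, so that $c$ is a concatenation of the $X_{\sigma_j}$. Conversely, any concatenation $c$ of vector fields $X_\sigma$ with positive total duration is the base curve of a control with pieces $\sigma\circ c$.
\end{prop}

\begin{proof}
Subdivide until each piece lies in a local trivialization $O\times F$ of $\nu$. There it reads $t\mapsto(c(t),g(t))$, where $g$ extends smoothly to an open interval. Take $\sigma_j(z)=(z,g(\tau(z)))$. For the converse, discard the arcs of zero duration. Since $\langle dt,X_\sigma\rangle=1$, we can shift the parameter so that $\tau(c(t))=t$, and each arc satisfies $\dot c=f(\sigma\circ c)$.
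\end{proof}

\section{Boundary points of the reachable set}\label{sec3}

Let $\D$ be any family of vector fields on a manifold $B$. The \emph{reachable set} $R_x$ consists of the endpoints of all concatenations of members of $\D$ from $x$. Fix such a concatenation $\gamma:[a,b]\to B$ from $x$ to $y$, and a subdivision $a=a_0<\dots<a_\ell=b$ such that $\gamma$ follows $X_j\in\D$, with flow $\phi^j$, on $[a_{j-1},a_j]$. For $t$ in this interval, put
\[
P_t=T_{\gamma(t)}\bigl(\phi^\ell_{a_\ell-a_{\ell-1}}\circ\dots\circ\phi^{j+1}_{a_{j+1}-a_j}\circ\phi^j_{a_j-t}\bigr):T_{\gamma(t)}B\to T_yB .
\]
This is an isomorphism, and its two definitions at a subdivision point agree. A flow preserves its own generator, so the vector $v_j=P_tX_j(\gamma(t))$ is the same for all $t\in[a_{j-1},a_j]$.

A covector $p\in T_y^*B$ determines the continuous piecewise curve $\beta(t)=p\circ P_t$ in $T^*B$. The curves $\xi(t)=P_t^{-1}v$, with $v\in T_yB$, solve the variational equation $\dot\xi=DX_j\,\xi$, and $\langle\beta,\xi\rangle$ is constant. Hence, on the $j$-th interval and in any chart,
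\begin{equation}\label{adjoint}
\dot\beta=-\beta\,DX_j .
\end{equation}

\begin{thm}\label{boundary}
If $y$ is not an interior point of $R_x$, then there is a covector $p\neq0$ such that
\[
\langle\beta(t),Y(\gamma(t))\rangle\le0
\]
for all $t\in[a,b]$ and all $Y\in\D$ defined at $\gamma(t)$, with equality if $Y=X_j$ and $t\in[a_{j-1},a_j]$.
\end{thm}

\begin{proof}
Use a chart around $y$ to identify points, vectors and covectors with elements of a Euclidean space. Let $S$ consist of all the vectors $P_tY(\gamma(t))$, together with $-v_1,\dots,-v_\ell$. We want a unit vector $p$ with $\langle p,v\rangle\le0$ for all $v\in S$ or, equivalently, with
\begin{equation}\label{approx}
\langle p,v\rangle\le2\e
\end{equation}
for all $v\in S$ and all $\e>0$. Each inequality \eqref{approx} defines a closed subset of the unit sphere, which is compact. It therefore suffices to satisfy \eqref{approx} for a given $\e>0$ and for $v$ in a given finite set $S'\subset S$.

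For each vector $P_tY(\gamma(t))$ in $S'$, cut $\gamma$ at time $t$ and insert there an arc of $Y$ of zero duration. Arcs inserted at the same time may come in any order. The same curve $\gamma$ is now a concatenation of fields $Z_1,\dots,Z_k\in\D$ with durations $s^0\in\R^k_+$. The corresponding map \eqref{endpoint} satisfies $E(s^0)=y$ and, by the chain rule,
\[
\fpd{E}{s_i}(s^0)=P_{\theta_i}Z_i(\gamma(\theta_i)),\qquad \theta_i=a+s^0_1+\dots+s^0_i .
\]
Thus every $v\in S'$ equals $DE(s^0)e$, where either $e$ is a standard basis vector $e_i$, or $e=-e_i$ and $s^0_i>0$. (For $-v_j$, take any arc of positive duration lying in $[a_{j-1},a_j]$.)

Choose $\delta>0$, smaller than every nonzero $s^0_i$, such that on the compact set $K=\{s\in\R^k_+:|s-s^0|\le\delta\}$ the map $E$ is defined, takes values in the chart, and satisfies $\|DE(s)-DE(s^0)\|\le\e$. By hypothesis there is a point $q\notin R_x$ in the chart with $|q-y|<\e\delta$. Let $s^*$ be a minimum point on $K$ of
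\[
G(s)=|q-E(s)|+\e\,|s-s^0| .
\]
From $G(s^*)\le G(s^0)<\e\delta$ we get $|s^*-s^0|<\delta$. Hence $s^*+re\in K$ for each of the above directions $e$ and all small $r>0$. The point $E(s^*)$ lies in $R_x$, so it differs from $q$, and we can put
\[
p=\frac{q-E(s^*)}{|q-E(s^*)|}.
\]
The first term of $G$ is differentiable at $s^*$ and the second is $\e$-Lipschitz. Consequently
\[
0\le G(s^*+re)-G(s^*)\le-r\,\langle p,DE(s^*)e\rangle+\e r+o(r).
\]
This gives $\langle p,DE(s^*)e\rangle\le\e$, and so $\langle p,DE(s^0)e\rangle\le2\e$, which is \eqref{approx}.
\end{proof}

\begin{rem}
The proof does not require $R_x$ to be closed, because only its compact subset $E(K)$ enters the minimization. This is why optimality among piecewise smooth controls will suffice.
\end{rem}

\section{Optimality and the extended system}

Let $u:[a,b]\to U$ be a control from $m$ to $n$, with base curve $c$ and sections $\sigma_j$ as in Proposition~\ref{sections}. We apply Section~\ref{sec3} to $B=M\times\R$, whose last coordinate $J$ records the cost. Let $\D$ consist of all the vector fields
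\[
\ovl X_\sigma=X_\sigma+(L\circ\sigma)\fpd{}{J},
\]
together with $\partial/\partial J$. Adding this last field is a standard way of fixing the sign of the cost multiplier (cf.\ \cite{AS}). The curve
\[
\gamma(t)=\Bigl(c(t),\int_a^tL(u(t'))\,dt'\Bigr)
\]
is a concatenation of the fields $X_j=\ovl X_{\sigma_j}$, from $x=(m,0)$ to $y=(n,\J(u))$.

Write $\beta=\alpha+\lambda\,dJ$ with $\alpha(t)\in T^*_{c(t)}M$, and define on $U\times_MT^*M$ the function
\[
h_\lambda(w,\alpha)=\langle\alpha,f(w)\rangle+\lambda L(w).
\]
Take coordinates $(z^\mu)$ on $M$ with $z^0=t$, and fibre coordinates $(w^A)$ on $U$. Since $X_j$ does not depend on $J$, equation \eqref{adjoint} says that $\lambda$ is constant and that, along the $j$-th piece of $(u,\alpha)$,
\begin{equation}\label{transport}
\dot\alpha_\mu=-\fpd{h_\lambda}{z^\mu}-\fpd{h_\lambda}{w^A}\fpd{\sigma_j^A}{z^\mu}.
\end{equation}

\begin{prop}\label{optimal}
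If $u$ is optimal, then $p\ne0$ can be chosen such that $\lambda\le0$ and
\begin{equation}\label{max}
h_\lambda(w,\alpha(t))\le0=h_\lambda(u(t),\alpha(t))
\quad\text{for all }t\in[a,b],\ w\in\nu^{-1}(c(t)).
\end{equation}
\end{prop}

\begin{proof}
Consider a concatenation of members of $\D$ from $(m,0)$ to a point $(n,J)$. Its arcs of $\partial/\partial J$ leave the point of $M$ fixed and do not decrease the last coordinate. By Proposition~\ref{sections}, the other arcs define a control $u'$ from $m$ to $n$, and together they add $\J(u')$ to the last coordinate. Hence $J\ge\J(u')\ge\J(u)$, and $y$ is not an interior point of $R_x$.

Now apply Theorem~\ref{boundary}. The choice $Y=\partial/\partial J$ gives $\lambda\le0$. The choice $Y=\ovl X_\sigma$, with $\sigma$ a local section through $w$, gives the inequality in \eqref{max}. The choice $Y=X_j$ gives the equality.
\end{proof}

\section{The Maximum Principle and abnormal extremals}

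Let $V\tau=\ker dt$ be the vertical bundle and $V^*\tau$ its dual. Let $\tilde\omega=d\alpha_\mu\wedge dz^\mu$ be the pull-back to $U\times_MT^*M$ of the canonical symplectic form. Fix $\lambda\in\R$. For $(w,\eta)\in U\times_MV^*\tau$, the relation $\langle dt,f(w)\rangle=1$ shows that $\eta$ has exactly one extension $\alpha\in T^*M$ with $h_\lambda(w,\alpha)=0$. The map $H_\lambda(w,\eta)=(w,\alpha)$ is a diffeomorphism onto the hypersurface $h_\lambda=0$, and we put $\omega_\lambda=H_\lambda^*\tilde\omega$. The next definition is that of \cite{Lan}.

\begin{defn}\label{multiplier}
A {\rm multiplier} of a control $u$ is a pair $(\eta,\lambda)$, with $\lambda\in\R$ and $\eta$ a continuous piecewise curve in $V^*\tau$ over $c$, such that:
\begin{enumerate}
\item $i_{(\dot u,\dot\eta)}\omega_\lambda=0$ wherever $(u,\eta)$ is smooth;
\item for each $t\in[a,b]$, if $H_\lambda(u(t),\eta(t))=(u(t),\alpha(t))$, then $u(t)$ is a global maximum point of $h_\lambda(\cdot,\alpha(t))$ on $\nu^{-1}(c(t))$;
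\item $(\eta(t),\lambda)\neq(0,0)$ for each $t\in[a,b]$.
\end{enumerate}
A control is an {\rm extremal} if it has a multiplier with $\lambda\le0$. It is {\rm normal} if it has one with $\lambda<0$, {\rm abnormal} if it has one with $\lambda=0$, and {\rm strictly abnormal} if it is abnormal and not normal.
\end{defn}

Let $\zeta=(u,\alpha)$ be any smooth curve in $U\times_MT^*M$ over a piece of a control. We have $i_{\dot\zeta}\tilde\omega=\dot\alpha_\mu\,dz^\mu-\dot z^\mu\,d\alpha_\mu$ and $\dot z^\mu=f^\mu=\partial h_\lambda/\partial\alpha_\mu$. Therefore
\begin{equation}\label{identity}
i_{\dot\zeta}\tilde\omega+dh_\lambda
=\Bigl(\dot\alpha_\mu+\fpd{h_\lambda}{z^\mu}\Bigr)dz^\mu+\fpd{h_\lambda}{w^A}\,dw^A .
\end{equation}

\begin{thm}[Maximum Principle]\label{main}
In a geometric optimal control structure, every optimal control has a multiplier $(\eta,\lambda)$ with $\lambda\le0$.
\end{thm}

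\begin{proof}
Take $\alpha$ and $\lambda$ from Proposition~\ref{optimal}, and let $\eta(t)$ be the restriction of $\alpha(t)$ to $V\tau$. By \eqref{max}, we have $H_\lambda(u,\eta)=(u,\alpha)$, and condition~2 holds.

The fibres of $\nu$ have no boundary, so $\partial h_\lambda/\partial w^A=0$ at the maximum point $u(t)$. By \eqref{transport}, the right-hand side of \eqref{identity} then vanishes, and $i_{\dot\zeta}\tilde\omega=-dh_\lambda$ on each piece. Pulling back by $H_\lambda$ and using $h_\lambda\circ H_\lambda=0$, we obtain condition~1.

Finally, suppose that $\eta(t)=0$ and $\lambda=0$. Then $\alpha(t)=\kappa\,dt$ for some $\kappa\in\R$, and $\kappa=h_0(u(t),\alpha(t))=0$. Thus $p\circ P_t=0$, which contradicts $p\neq0$. This proves condition~3.
\end{proof}

The proof of the Maximum Principle is now complete. We end by showing that \eqref{identity} also yields the two results that accompany it in the last section of \cite{Lan}.

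Let $u$ be any control from $m$ to $n$, optimal or not. As in \cite{Lan}, we now allow the sections $\sigma_j$ to depend on $J$ as well, provided the pieces of $u$ are $\sigma_j\circ\gamma$. Equation \eqref{adjoint} then consists of \eqref{transport} and $\dot\lambda=-(\partial h_\lambda/\partial w^A)(\partial\sigma_j^A/\partial J)$. So wherever $\partial h_\lambda/\partial w^A=0$, it reduces for every choice of sections to
\begin{equation}\label{hamilton}
\dot\lambda=0,\qquad\dot\alpha_\mu=-\fpd{h_\lambda}{z^\mu}.
\end{equation}
The flows $\phi^j$ shift $t$ by constants, so $P_t$ restricts to an isomorphism between the vertical spaces $V_{c(t)}\tau\times\R$ and $V_n\tau\times\R$. Put $\ovl f=f+L\,\partial/\partial J$. The \emph{vertical variational cone} $\ovl C\subset V_n\tau\times\R$ is the convex cone generated by the vectors
\[
P_t\bigl(\ovl f(w)-\ovl f(u(t))\bigr),\qquad t\in\;]a,b],\quad w\in\nu^{-1}(c(t)).
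\]

\begin{prop}\label{dual}
A nonzero covector $(\eta_b,\lambda)\in V_n^*\tau\times\R$ is nonpositive on $\ovl C$ if and only if $u$ has a multiplier $(\eta,\lambda)$ with $\eta(b)=\eta_b$.
\end{prop}

\begin{proof}
Let $(\eta_b,\lambda)$ be nonpositive on $\ovl C$, and extend it to some $p\in T^*_yB$. Then $w\mapsto\langle\beta(t),\ovl f(w)\rangle$ is maximal at $u(t)$ for $t>a$, and by continuity also for $t=a$. Hence $\partial h_\lambda/\partial w^A=0$, and \eqref{hamilton} holds. On the $j$-th piece, $h_\lambda(u,\alpha)$ equals the constant $\langle p,v_j\rangle$. Subtracting $\langle p,v_j\rangle\,dt$ from $\alpha$ there gives \eqref{max}, and affects neither \eqref{hamilton} nor the restriction $\eta$ of $\alpha$ to $V\tau$. Conditions 1 and~2 follow as in the proof of Theorem~\ref{main}. Condition~3 holds because $P_t$ is an isomorphism between the vertical spaces.

Conversely, let $(\eta,\lambda)$ be a multiplier, and put $\zeta=(u,\alpha)=H_\lambda(u,\eta)$. By condition~1, on each smooth piece the left-hand side of \eqref{identity} annihilates the tangent space of $h_\lambda=0$, so it is a multiple of $dh_\lambda$. The right-hand side has no $d\alpha_0$ term, whereas $\partial h_\lambda/\partial\alpha_0=1$. Both sides therefore vanish, and $\alpha+\lambda\,dJ$ solves \eqref{adjoint} on each piece. For vertical $v$, the continuous function $\langle(\eta(t),\lambda),P_t^{-1}v\rangle$ is then piecewise constant, hence constant. Condition~2 now says that $(\eta(b),\lambda)$ is nonpositive on the generators of $\ovl C$.
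\end{proof}

Let $C\subset V_n\tau$ be the cone formed in the same way on $M$, without the cost coordinate. It is the projection of $\ovl C$ when the $\sigma_j$ do not depend on $J$.

\begin{cor}
A control is an abnormal extremal if and only if $\cl C\neq V_n\tau$. It is strictly abnormal if and only if $-\partial/\partial J$ lies on the boundary of $\cl\ovl C$.
\end{cor}

\begin{proof}
Here, and only here, we use the separation theorem for a closed convex cone $A$ in a finite-dimensional space. A vector $v$ lies outside $A$ if and only if some covector that is nonpositive on $A$ is positive on $v$. It lies outside the interior of $A$ if and only if some nonzero covector that is nonpositive on $A$ is nonnegative on $v$.

By Proposition~\ref{dual}, $u$ is abnormal exactly when some $\eta_b\ne0$ is nonpositive on $C$, which proves the first claim. For the second, take $A=\cl\ovl C$ and $v=-\partial/\partial J$, so that $\langle(\eta_b,\lambda),v\rangle=-\lambda$. Then $u$ is an extremal exactly when $v$ is not interior to $A$, and it fails to be normal exactly when $v\in A$.
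\end{proof}

\end{document}
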